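# Isoperimetric concentration inequalities for Poisson point processes with application to intensity estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z$ be the supremum of the compensated integrals of a bounded class of functions with respect to a Poisson point process. We prove that, up to a polylogarithmic shift, the deviations of $Z$ above its median are stochastically dominated by those of a single Poisson variable. No multiplicative constant is lost. This determines the largest possible upper quantiles up to the shift, and the largest possible moderate deviation probabilities up to a factor $1+o(1)$. The proof rests on a Bobkov type inequality for Poisson functionals.

*Keywords:* Poisson point process, concentration inequality, isoperimetry, stochastic domination, intensity estimation.

## 1. Introduction

Suprema of integrals with respect to a Poisson point process (PPP) control the stochastic error of many intensity estimators, and their quantiles enter penalties and confidence sets. The first part of this paper asks how large these quantiles can be, given the mean of the supremum and the wimpy variance. A short second part applies the answer to projection estimators.

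For Gaussian processes the answer is given by the inequality of Borell [Bor75] and Sudakov and Tsirelson [ST78]: beyond its median, the supremum has a tail no heavier than that of a single normal variable. For bounded empirical processes, concentration goes back to Talagrand [Tal96]. Explicit constants were obtained through Ledoux's entropy method [Led96] by Massart [Mas00], Bousquet [Bou02], and Klein and Rio [KR05]. Marchina [Mar19] refined the rate function in the large deviation range.

Reynaud-Bouret [RB03] carried Massart's results over to PPPs, and Kroll [Kro16] did the same for those of Klein and Rio. Kroll's main theorem bounds the Laplace transform of the supremum $Z$ and yields
$$
\mathbb P(Z\ge \mathbb EZ+x)\le \exp\Big(-\frac{x^2}{2\upsilon+3x}\Big),\qquad \upsilon=V+2\,\mathbb EZ, \tag{1}
$$
where $V$ is the wimpy variance. The best general bound that we know from the literature is the Poisson limit of Bousquet's inequality,
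$$
\mathbb P(Z\ge \mathbb EZ+x)\le e^{-\upsilon h(x/\upsilon)},\qquad h(u)=(1+u)\log(1+u)-u. \tag{2}
$$

Both are Chernoff bounds. Even for a single function they overestimate moderate deviation probabilities by an unbounded factor, and quantiles of a fixed level by a multiple of the standard deviation. For a single sum or martingale, the missing factor was restored up to a constant by Talagrand [Tal95] and Bentkus [Ben04]. We obtain it for arbitrary suprema, with the exact constant, from a Poisson counterpart of the Borell–Sudakov–Tsirelson inequality.

The main tool, Proposition A.4, is a relative of Bobkov's inequality [Bob97]. Its proof by interpolation follows an idea of Bakry and Ledoux [BL96]. A different Bobkov inequality on the Poisson space is due to Houdré and Privault [HP21]. We also use the reverse Bobkov inequality [Bob99, BCF01] and, as in [BP16], a combination of Wu's inequality [Wu00] with the Mecke formula. The transformation $r$ below is the signed root used in [ZS13, Sho13].

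Section 2 states the concentration results and Section 3 contains the application. The proofs are given in the appendix.

## 2. Concentration inequalities for Poisson point processes

Let $N$ be a PPP with finite intensity measure $\Lambda$ on a Polish space $\mathbb X$, and let $\mathcal S$ be a countable class of measurable functions from $\mathbb X$ to $[-1,1]$. Put
$$
I(s)=\int_{\mathbb X} s\,(\mathrm dN-\mathrm d\Lambda),\qquad Z=\sup_{s\in\mathcal S}I(s),\qquad V=\sup_{s\in\mathcal S}\int s^2\,\mathrm d\Lambda .
$$
We assume $V>0$. Write $m=\mathbb EZ\ge0$, let $M$ be the smallest median of $Z$, and set
$$
w=\tfrac14\big(\sqrt V+\sqrt{V+4m}\big)^2,\qquad \ell=\log(w+e).
$$
Then $w=m+\sqrt{Vw}$, and hence $V+m\le w\le\upsilon$.

Let $G$ be standard normal, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi$. Let $\Pi_w$ be Poisson with mean $w$. Define
$$
H(x)=wh(|x|/w),\qquad r(x)=\operatorname{sgn}(x)\sqrt{2H(x)},\qquad \xi=r^{-1},
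$$
and, for $x\ge0$,
$$
\Psi(x)=\bar\Phi(r(x)),\qquad \beta(x)=\sqrt w\;\mathbb E(G-r(x))_+\le \sqrt w\,\varphi(r(x)).
$$

Our main result, proved in Appendix A, concerns right-hand side deviations.

**Theorem 2.1.** *There are numerical constants $c,C>0$ such that, for every $x\ge0$,*

a) $\quad\mathbb P\big(Z\ge M+x+C\ell^2\big)\le\Psi(x)$,

b) $\quad\mathbb P\big(Z\ge \mathbb EZ+x+\beta(x)+C\ell^2\big)\le\Psi(x)$.

c) *If $x\le cw/\ell$, both statements hold with $\ell$ in place of $\ell^2$.*

**Remark 2.2.** The inequalities of Zubkov and Serov [ZS13], in the Poisson form of [Sho13], state that
$$
\mathbb P(\Pi_w\ge k+1)\le\Psi(k-w)\le\mathbb P(\Pi_w\ge k)\qquad\text{for integers }k\ge w. \tag{3}
$$
Thus $\mathbb P(\Pi_w\ge w+x)$ is at least $\Psi(x+1)$, and it is at most $\Psi(x-1)$ if $x\ge1$. After enlarging $C$, statement a) therefore gives
$$
\mathbb P\big(Z-M\ge x+C\ell^2\big)\le \mathbb P\big(\Pi_w-w\ge x\big)\qquad\text{for all }x\ge0 .
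$$

**Remark 2.3.** To compare with (1) and (2), note that
$$
\Psi(x)\le \min\Big\{\frac12,\frac1{\sqrt{4\pi H(x)}}\Big\}\,e^{-H(x)},\qquad H(x)\ge \upsilon h(x/\upsilon).
$$
Put $z_\alpha=\bar\Phi^{-1}(\alpha)$ for $0<\alpha\le1/2$. By a) and Lemma A.1, with probability at least $1-\alpha$,
$$
Z\le M+z_\alpha\sqrt w+z_\alpha^2/4+C\ell^2. \tag{4}
$$
The corresponding leading term in (1) and (2) is $\sqrt{2\upsilon\log(1/\alpha)}$. The passage from $\upsilon$ to $w$ only requires leaving a parameter free in Bousquet's argument. The substance of the theorem is the passage from $e^{-H}$ to $\Psi$.

The next result, proved in Appendix C, shows that the theorem is sharp for all values of the parameters.

**Theorem 2.4.** *Given $V>0$ and $m\ge0$, consider all triples $(\mathbb X,\Lambda,\mathcal S)$ with wimpy variance $V$ and $\mathbb EZ=m$.*

a) *For every $0<\alpha\le1/2$, the supremum of the $(1-\alpha)$-quantiles of $Z-M$ lies between $\xi(z_\alpha)-2$ and $\xi(z_\alpha)+C\ell^2$.*

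b) *If $V$, $m$ and $x$ vary so that $x/\sqrt w\to\infty$ and $x\ell/w\to0$, then*
$$
\sup\mathbb P(Z\ge\mathbb EZ+x)\sim\mathbb P(\Pi_w\ge w+x)\sim\frac{\sqrt w}{x\sqrt{2\pi}}\,e^{-wh(x/w)} .
$$

In the range of b), the bounds (1) and (2) thus exceed the true worst case by a factor of order at least $x/\sqrt w$.

**Remark 2.5.** The term $\beta(x)$ is at most $1$ once $r(x)^2\ge\log w$. For smaller $x$ it cannot in general be replaced by a smaller multiple of itself. Take intensity $n$ on $[0,1]$ and the indicators of unions of $k$ rational intervals of total length at most $\varepsilon$. As $\varepsilon\to0$, we have $V\to0$ and $Z\to N([0,1])\wedge k$. Now let $n\to\infty$ with $k=\lceil n+y\sqrt n\rceil$ and $y>0$. Then $w\sim n$ and $k-\mathbb EZ\sim\sqrt n\,(y+\mathbb E(G-y)_+)$, while $\mathbb P(Z>k-1/2)\to\bar\Phi(y)$.

**Remark 2.6.** Independent PPPs $N_1,\dots,N_n$ form one PPP on $\mathbb X\times\{1,\dots,n\}$. Our results therefore also cover the sums $\sum_k\int s^k(\mathrm dN_k-\mathrm d\Lambda_k)$ considered in [Kro16].

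For left-hand side deviations we obtain the following bound, proved in Appendix B.

**Theorem 2.7.** *There are numerical constants $c,C>0$ such that, for $0\le x\le cw/\ell$,*
$$
\mathbb P\big(Z\le\mathbb EZ-x-\beta(x)-C\ell\big)\le\Psi(x).
$$

**Remark 2.8.** We have not computed $c$ and $C$, so (2) may be preferable for small $w$. We do not know whether the logarithmic shifts can be replaced by a constant.

## 3. Non-parametric intensity estimation

As in [Kro16], let $N_1,\dots,N_n$ be independent PPPs on $[0,1]$ with a non-zero intensity $\lambda\in\mathbb L^2$. Let $\widehat\lambda_k$ be the projection estimator on the trigonometric polynomials of degree at most $k$. Denote the unit ball of this space by $\mathcal B_k$, and put
$$
d_k=2k+1,\qquad T=\|\widehat\lambda_k-\mathbb E\widehat\lambda_k\|_2,\qquad \sigma^2=\sup_{f\in\mathcal B_k}\int f^2\lambda .
$$

**Corollary 3.1.** *For $0<\alpha\le1/2$, with probability at least $1-\alpha$,*
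$$
T\le\operatorname{Med}T+z_\alpha\Big(\frac{\sigma}{\sqrt n}+\frac{d_k}n\Big)+\frac{\sqrt{d_k}}{n}\Big(\frac{z_\alpha^2}4+C\log^2\big(e+n\|\lambda\|_1\big)\Big).
$$

*Proof.* Apply (4) to $N_1+\dots+N_n$ and the functions $f/\sqrt{d_k}$, with $f$ in a countable dense subset of $\mathcal B_k$. Then $Z=nT/\sqrt{d_k}$, $V=n\sigma^2/d_k\le n\|\lambda\|_1$ and $m^2\le\mathbb EZ^2=n\|\lambda\|_1\le n\sigma^2$. It remains to use $\sqrt w\le\sqrt V+m/\sqrt V$ and $w\le V+2m$. ∎

For fixed $\alpha$ and $k=o(\sqrt n)$, the leading deviation term is $z_\alpha\sigma/\sqrt n$. This is the normal quantile of the least favourable single linear functional.

## Appendix A. Proof of Theorem 2.1

### A.1. Notation and preparatory results

The letter $C$ denotes numerical constants whose value may change. A functional $f$ is a measurable function of a finite counting measure $\nu$. We write $D_pf(\nu)=f(\nu+p)-f(\nu)$ for the effect of adding a point $p\in\mathbb X$. Note that $|D_pZ|\le1$ and $|Z|\le N(\mathbb X)+\Lambda(\mathbb X)$, so $Z$ has all exponential moments. Put
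$$
\epsilon=w^{-1/2},\qquad \kappa=1-\tfrac12\sqrt{V/w}\in[\tfrac12,1),\qquad k_j(z)=\int_0^1v^je^{zv}\,\mathrm dv .
$$

**Lemma A.1.**

a) *With $t=H'(x)=\operatorname{sgn}(x)\log(1+|x|/w)$, we have*
$$
\frac1{w+|x|}\le r'(x)^2=\frac1{2wk_1(|t|)}\le\frac1w .
$$
*The functions $H'$ and $\log r'$ are $(1/w)$-Lipschitz, and $|\xi(y)-\sqrt w\,y|\le y^2/4$.*

b) *If $|d|\le1$ and $t\in\mathbb R$ satisfies $\kappa+tk_0(|t|)>0$, then*
$$
\frac{k_1(td)}{k_1(|t|)}\le\frac{\kappa+tk_0(td)}{\kappa+tk_0(|t|)} .
$$

*Proof.* a) Use $H(x)=wt^2k_1(|t|)$, $rr'=t$, $1\le2k_1(|t|)\le e^{|t|}$ and $0\le k_1'\le k_1$. The bound on $\xi$ follows by integrating $\sqrt w\le\xi'\le\sqrt{w+|\xi|}$.

b) For $t\le0$ the left side is at most $1$ and the right side is at least $1$. For $t>0$, the Cauchy–Schwarz inequality gives $k_2/k_1\ge k_1/k_0\ge tk_1/(\kappa+tk_0)$. Hence $k_1(td)/(\kappa+tk_0(td))$ is non-decreasing in $d$. ∎

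For a real function $g$, define
$$
\mathcal Mg(x,d)=d\,\big(g(x+d)-g(x)\big)+\kappa d^2g(x).
$$

**Lemma A.2.** *Let $g\ge0$ be continuous and of at most exponential growth, and let $\mu\in\mathbb R$. Then*
$$
\mathbb E\int\mathcal Mg(Z-\mu,D_pZ)\,\mathrm d\Lambda(p)\le\mathbb E\big[(Z-m+\kappa w)\,g(Z-\mu)\big].
$$

*Proof.* We may take $\mu=0$. By dominated convergence it suffices to treat finite subclasses, keeping the numbers $V,m,w,\kappa$ of the full class. Let $s_\nu$ be the first maximiser at $\nu$, so that $s_\nu(p)\le D_pZ(\nu)\le s_{\nu+p}(p)$.

The Mecke formula [LP17, Theorem 4.1] states that $\mathbb E\int f(p,N)\,\mathrm dN(p)=\mathbb E\int f(p,N+p)\,\mathrm d\Lambda(p)$. It gives
$$
\mathbb E\Big[g(Z)\int s_N\,\mathrm dN\Big]\ge\mathbb E\int D_pZ\;g(Z+D_pZ)\,\mathrm d\Lambda(p). \tag{5}
$$

Put $a=\sqrt{V/w}$. For $z\le d\le1$ we have $z-z^2/(2a)\le d-\kappa d^2$. Indeed, if $d\le a$, the left side is at most $d-d^2/(2a)$, and $1/(2a)\ge\kappa$. If $d\ge a$, it is at most $a/2$, and $d-\kappa d^2-a/2=(1-d)(\kappa d-a/2)\ge0$. Since $V/(2a)=\kappa w-m$, we get
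$$
\int s_N\,\mathrm d\Lambda\le\kappa w-m+\int\big(D_pZ-\kappa(D_pZ)^2\big)\,\mathrm d\Lambda(p).
$$
Multiply by $g(Z)$, take expectations and subtract from (5). ∎

The next lemma is an adaptation of the argument in [Bou02].

**Lemma A.3.** *Let $L(t)=\log\mathbb Ee^{t(Z-m)}-w(e^t-1-t)$. Then $L(t)/t$ is non-positive and non-increasing on $(0,\infty)$. In particular, $\operatorname{Var}Z\le w$, $|M-m|\le\sqrt w$, and $\mathbb P(Z\ge m+x)\le e^{-H(x)}$ for $x\ge0$.*

*Proof.* Let $\psi(z)=ze^z-e^z+1=z^2k_1(z)$. Wu's inequality [Wu00] states that
$$
\mathbb E[fe^f]-\mathbb Ee^f\log\mathbb Ee^f\le\mathbb E\Big[e^f\int\psi(D_pf)\,\mathrm d\Lambda(p)\Big].
$$
Put $L_0(t)=\log\mathbb Ee^{t(Z-m)}$ and $J(t)=\kappa t+e^t-1-t$, so that $\psi(t)=tJ'(t)-J(t)$. Apply Wu's inequality to $f=tZ$, then Lemma A.1 b), and then Lemma A.2 with $g(x)=e^{tx}$. This gives
$$
tL_0'-L_0\le\frac{tJ'-J}{J'}\,(L_0'+\kappa w).
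$$
Equivalently, $(L_0+\kappa wt)/J=w+L/J$ is non-increasing. As $L/J\to0$ at $0$ and $J(t)/t$ is increasing, the first claim follows. The others follow by letting $t\to0$, from $|M-m|\le\sqrt{\operatorname{Var}Z}$, and from Chernoff's bound. ∎

### A.2. An isoperimetric inequality

Let $U=\varphi\circ\Phi^{-1}$, with $U(0)=U(1)=0$. Recall that $U'=-\Phi^{-1}$ and $U''=-1/U$.

**Proposition A.4.** *Let $R$ be a bounded functional with $|D_pR|\le\delta$. Put $\Theta=\Phi(R+\delta)-\Phi(R-\delta)$ and*
$$
A=\mathbb E\varphi(R),\qquad A'=2\delta\,\mathbb E\Theta,\qquad B=\mathbb E\int\!\!\int_0^{D_pR}v\,\varphi(R+v)\,\mathrm dv\,\mathrm d\Lambda(p).
$$
*Then $U(\mathbb E\Phi(R))^2\le A^2+2(A+A')B$.*

*Proof.* Let $N_t$ be a PPP with intensity $t\Lambda$, and let $P_tf(\nu)=\mathbb Ef(\nu+N_t)$. This semigroup has the bounded generator $f\mapsto\int D_pf\,\mathrm d\Lambda(p)$. Write $\mathbb E_tf=\mathbb Ef(N_t)$ and set
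$$
F_t=P_{1-t}\Phi(R),\qquad \mathcal I(t)=\mathbb E_tU(F_t),\qquad0\le t\le1 .
$$
The values of $F_t$ stay in a compact subset of $(0,1)$, so $\mathcal I$ is smooth. We show that $(\mathcal I+A')^2$ is concave.

Let $\Gamma(a,b)=U(a)+U'(a)(b-a)-U(b)$. Denote by $a,b,a',b'$ the values of $F_t$ at $\nu$, $\nu+p$, $\nu+p'$ and $\nu+p+p'$. Differentiation gives
$$
-\mathcal I'(t)=\mathbb E_t\int\Gamma(a,b)\,\mathrm d\Lambda(p),\qquad-\mathcal I''(t)=\mathbb E_t\iint\Xi\,\mathrm d\Lambda(p)\,\mathrm d\Lambda(p'),
$$
where $\Xi=\Gamma(a',b')-\Gamma(a,b)-\nabla\Gamma(a,b)\cdot(a'-a,b'-b)$.

Write $a=\Phi(\alpha)$, $b=\Phi(\alpha+s)$ and $a'=\Phi(\alpha+s')$, and let $f(v)=\varphi(\alpha+v)$. Then $\Gamma(a,b)=\int_0^svf(v)\,\mathrm dv$. The function
$$
U^*(z)=\max_{0\le q\le1}\big(U(q)+zq\big)=\varphi(z)+z\Phi(z)
$$
has second derivative $\varphi$. Expanding $\Xi$, we find
$$
\Xi=\frac{(b-a)(a'-a)}{f(0)}+U^*(\alpha+s)+U^*(\alpha+s')-U^*(\alpha)-\big[U(b')+(\alpha+s+s')b'\big].
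$$
The bracket is at most $U^*(\alpha+s+s')$. Since $f(0)f(v+v')=f(v)f(v')e^{-vv'}$, it follows that
$$
\Xi\ge\frac1{f(0)}\int_0^s\!\!\int_0^{s'}k_0(-vv')\;vf(v)\;v'f(v')\,\mathrm dv'\,\mathrm dv .
$$

For fixed $t$ and $\nu$, the map $g\mapsto\int\!\int_0^{s(p)}g(v)\,vf(v)\,\mathrm dv\,\mathrm d\Lambda(p)$ defines a positive measure on $\mathbb R$. Its mass is $B_t=\int\Gamma(a,b)\,\mathrm d\Lambda$. Let $\bar v$ be its barycentre, with $\bar v=0$ if $B_t=0$. The function $k_0$ is convex, and $k_0(-z)\ge1/(1+z)$ for $z\ge0$. By Jensen's inequality,
$$
\iint\Xi\,\mathrm d\Lambda\,\mathrm d\Lambda\ge\frac{B_t^2}{f(0)(1+\bar v^2)} . \tag{6}
$$

We bound $\bar v$ in two ways. First, $q\mapsto\Phi(\Phi^{-1}(q)+\delta)$ is concave. Hence $|D_pR|\le\delta$ and Jensen's inequality give $|s|\le\delta$, and so $|\bar v|\le\delta$.

Secondly, suppose $s>0$. Multiply $f(0)f(v+v')\le f(v)f(v')$ by $v$ and integrate over $v,v'\ge0$ with $v+v'\le s$. Together with the symmetric argument for $s<0$, this gives
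$$
f(0)\,\Big|\int_0^sv^2f(v)\,\mathrm dv\Big|\le2\,|b-a|\,\Gamma(a,b).
$$
As $|b-a|\le P_{1-t}\Theta$, we obtain $f(0)|\bar v|\le2P_{1-t}\Theta$.

The denominator in (6) is therefore at most $U(F_t)+2\delta P_{1-t}\Theta$, whose expectation under $\mathbb E_t$ is $\mathcal I(t)+A'$. The Cauchy–Schwarz inequality yields $-\mathcal I''\ge(\mathcal I')^2/(\mathcal I+A')$, which is the announced concavity.

Since $\mathcal I(1)=A$ and $\mathcal I'(1)=-B$, we conclude that
$$
(\mathcal I(0)+A')^2\le(A+A')^2+2(A+A')B .
$$
The claim follows because $\mathcal I(0)=U(\mathbb E\Phi(R))\ge A$. ∎

For a functional $S$ and a function $\gamma\ge0$, put
$$
\mathcal E(\gamma)=2\,\mathbb E\int\!\!\int_0^{D_pS}v\,\gamma(S+v)\,\mathrm dv\,\mathrm d\Lambda(p).
$$
This quantity is linear and monotone in $\gamma$.

**Corollary A.5.** *Let $S$ be a bounded functional with $|D_pS|\le\epsilon$ and distribution function $F$. If $\gamma$ is a positive multiple of a normal density with variance $\sigma^2$, then*
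$$
2\int\gamma\,U(F)\,\mathrm dy\le\mathbb E\gamma(S)+\mathcal E(\gamma)+\frac{2\epsilon}{\sigma^2}\int_{-\epsilon}^{\epsilon}\mathbb E\gamma(S+v)\,\mathrm dv .
$$

*Proof.* We may assume that $\gamma$ is a density, with mean $z_0$. Apply Proposition A.4 to $R=(S-z_0)/\sigma$ and $\delta=\epsilon/\sigma$. Here
$$
A=\sigma\,\mathbb E\gamma(S),\qquad A'=\frac{2\epsilon}\sigma\int_{-\epsilon}^\epsilon\mathbb E\gamma(S+v)\,\mathrm dv,\qquad 2B=\frac{\mathcal E(\gamma)}\sigma .
$$

We now use the reverse Bobkov inequality, whose short proof we recall. Let $G'$ be an independent copy of $G$, let $f(z)=\mathbb P(R>z)$, and consider the event $O=\{G'>-\Phi^{-1}(f(G))\}$. Then
$$
\mathbb P(O)=\mathbb E\Phi(R),\qquad\mathbb E[G\mathbf 1_O]=-A,\qquad\mathbb E[G'\mathbf 1_O]=\int\gamma\,U(F).
$$
Every standard normal variable $G''$ satisfies $\mathbb E[G''\mathbf 1_O]\le U(\mathbb P(O))$. Optimising over unit linear combinations of $G$ and $G'$ gives $A^2+(\int\gamma U(F))^2\le U(\mathbb E\Phi(R))^2$.

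Hence $(\int\gamma U(F))^2\le\sigma^{-1}(A+A')\,\mathcal E(\gamma)$. The inequality between the arithmetic and geometric means finishes the proof. ∎

### A.3. Comparison of quantiles

In this subsection $w\ge w_0$, a large numerical constant, and $\mu$ is a number with $|\mu-m|\le2\sqrt w$. Let $\bar x$ be the point of $[-w/20,w/20]$ nearest to $x$, and put
$$
\delta=20\epsilon,\qquad X=Z-\mu,\qquad S=r(\bar X),\qquad\theta=\frac{1+(\mu-m)_+}w .
$$
Then $|S|\le1/\delta$ and $|D_pS|\le\epsilon$. By Lemma A.1, $r(w/20)\ge0.9/\delta$. The distribution function of $S$ therefore satisfies $F(y)=\mathbb P(Z\le\mu+\xi(y))$ for $|y|<0.9/\delta$.

Given an interval $[a,b]$, let $\rho(y)$ be the distance from $y$ to the interval and $\iota(y)$ the distance to its complement. Define
$$
\omega(y)=\frac{e^{-2\rho(y)/\delta}}{\varphi(y)},\qquad\chi(y)=\frac{\epsilon}{\epsilon+\iota(y)} .
$$

**Lemma A.6.** *Let $|a|,|b|\le1/(8\delta)$ and $b-a>2\epsilon$. There is a function $\eta$ with values in $[0,1]$ such that $\int_a^b(1-\eta)\le22\epsilon$ and*
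$$
\int_a^b\eta\,\frac{U(F)}{\varphi}\,\mathrm dy\le\mathbb E\big[\omega(S)\,\big(1+C\theta+C\chi(S)\big)\big]+C\epsilon .
$$

*Proof.* *Step 1: a mixture of normal densities.* Let $\tau=b-a$, and let $n_s$ be the centred normal density with variance $\delta s$. For $0<s<\tau$, the Brownian bridge density
$$
\gamma_s(y)=\frac{n_s(y-a)\,n_{\tau-s}(b-y)}{n_\tau(\tau)}
$$
is normal with variance $\sigma_s^2=\delta s(\tau-s)/\tau<1$. Thus $\gamma_s/\varphi$ is a multiple of a normal density with variance at least $\sigma_s^2$. Put
$$
\eta=\int_\epsilon^{\tau-\epsilon}\gamma_s\,\mathrm ds,\qquad\widetilde\eta=\epsilon^2\int_\epsilon^{\tau-\epsilon}\sigma_s^{-2}\gamma_s\,\mathrm ds .
$$

Decomposing a Brownian path at its first passage through $z>0$ gives the classical identity
$$
\int_0^\tau\frac zs\,n_s(z)\,n_{\tau-s}(z')\,\mathrm ds=n_\tau(z+z'),\qquad z'\ge0 . \tag{7}
$$
Take $z'=|b-y|$ and integrate over $z\ge|y-a|$. Since $|y-a|+|b-y|=\tau+2\rho(y)$, we obtain
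$$
\int_0^\tau\gamma_s(y)\,\mathrm ds=\frac1\delta\int_{2\rho(y)}^\infty\exp\Big(-\frac v\delta-\frac{v^2}{2\delta\tau}\Big)\mathrm dv .
$$
This is at most $e^{-2\rho(y)/\delta}$ everywhere and at least $1-\delta/\tau$ on $[a,b]$. Hence $\eta/\varphi\le\omega$ and $\int_a^b(1-\eta)\le\delta+2\epsilon$.

Next, $\sigma_s^{-2}=\delta^{-1}(s^{-1}+(\tau-s)^{-1})$. This gives $\widetilde\eta\le\eta/10$ and, by (7),
$$
\widetilde\eta(y)\le\frac{\epsilon}{20}\Big(\frac1{|y-a|}+\frac1{|y-b|}\Big)e^{-2\rho(y)/\delta}.
$$
So $\widetilde\eta/\varphi\le\chi\omega$. Moreover, $(\chi\omega)(y+v)\le C(\chi\omega)(y)$ for $|y|\le1/\delta$ and $|v|\le\epsilon$. Applying Corollary A.5 to $\gamma_s/\varphi$ and integrating over $s$, we find
$$
2\int\eta\,\frac{U(F)}\varphi\,\mathrm dy\le\mathbb E\big[\omega(S)(1+C\chi(S))\big]+\mathcal E(\omega). \tag{8}
$$

*Step 2: the term $\mathcal E(\omega)$.* Write $\bar r(x)=r(\bar x)$ and $\Omega=\omega\circ\bar r$. Then $\mathcal E(\omega)=\mathbb E\int j(X,D_pZ)\,\mathrm d\Lambda(p)$, where
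$$
j(x,d)=2\int_0^d\big(\bar r(x+v)-\bar r(x)\big)\,\bar r'(x+v)\,\Omega(x+v)\,\mathrm dv .
$$
With a numerical constant $C_1$ to be chosen, define
$$
g_0(x)=\Big(1+\frac{C_1}w\Big)\frac{\Omega(x)}{\kappa w+\bar x},\qquad g_1(x)=\frac5w\,\Omega(x)\,e^{-\iota(\bar r(x))/\delta}.
$$
We claim that
$$
j(x,d)\le\mathcal M(g_0+g_1)(x,d)\qquad\text{for }x\in\mathbb R,\ |d|\le1. \tag{9}
$$

The function $\log\omega$ is $(3/\delta)$-Lipschitz on $[-1/\delta,1/\delta]$, so $\log\Omega$ is $(3/20)$-Lipschitz. Thus $\log g_0$ and $\log g_1$ are $(1/5)$-Lipschitz. Since $e^{1/5}<5/4$ and $\kappa\ge1/2$, we have
$$
\mathcal Mg_i(x,d)\ge d^2g_i(x)/4\ge0\qquad(i=0,1).
$$
If $\iota(\bar r(x))\le\epsilon$, then $j(x,d)\le e^{3/20}d^2\Omega(x)/w\le d^2g_1(x)/4$, and (9) holds.

If $\iota(\bar r(x))>\epsilon$, then on $[x-1,x+1]$ there is no truncation and $\Omega=\sqrt{2\pi}\,e^H$. Let $t=H'(x)$, so that $|t|\le1/20$ and $\kappa w+x=w(\kappa+tk_0(|t|))$. On this interval the logarithmic derivatives of $\Omega$ and $g_0$ are both $t+O(1/w)$. Lemma A.1 a) now gives
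$$
\begin{aligned}
j(x,d)&=\big(1+O(1/w)\big)\,\frac{d^2\Omega(x)}w\cdot\frac{k_1(td)}{k_1(|t|)},\\
\mathcal Mg_0(x,d)&=\Big(1+\frac{C_1}w\Big)\big(1+O(1/w)\big)\,\frac{d^2\Omega(x)}w\cdot\frac{\kappa+tk_0(td)}{\kappa+tk_0(|t|)} .
\end{aligned}
$$
The implied constants are numerical and do not depend on $C_1$. By Lemma A.1 b), (9) holds for $C_1$ large enough.

Apply Lemma A.2 to $g_0+g_1$, and use
$$
Z-m+\kappa w\le\big(\kappa w+\bar X+(\mu-m)_+\big)+(X-w/20)_+ .
$$
The product of the first term with $(g_0+g_1)(X)$ is at most $\omega(S)(1+C\theta+C\chi(S))$.

On $\{X>w/20\}$ we have $0.9/\delta\le S\le1/\delta$ and $\rho(S)\ge0.7/\delta$, so $\omega(S)\le\sqrt{2\pi}$. The second term therefore contributes at most $C\,\mathbb EX_+/w\le C\epsilon$, by Lemma A.3. Altogether,
$$
\mathcal E(\omega)\le\mathbb E\big[\omega(S)(1+C\theta+C\chi(S))\big]+C\epsilon .
$$
Inserting this in (8) proves the lemma. ∎

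Define
$$
Q(y)=\inf\{z:\mathbb P(Z\le z)\ge\Phi(y)\},\qquad q(y)=Q(y)-\xi(y),\qquad y_0=2\sqrt{\log w}.
$$
Then $Q(G)$ has the law of $Z$, and $q(0)=M$. The next proposition says that $q$ can rise by only a logarithmic amount.

**Proposition A.7.** *There is a numerical constant $C_0$ with the following property. Put $\Delta=C_0\epsilon\log w$ and $K=2C_0\log w$. Suppose that*
$$
1\le Y\le\frac1{8\Delta},\qquad|\mu-m|\le2\sqrt w,\qquad(\mu-m)_+Y\le\sqrt w\,\log w . \tag{10}
$$
*Let $1-Y\le y_1\le y_2\le Y$, and suppose that $[y_1,y_2]$ meets $[-y_0,y_0]$. Then $q(y_1)\le\mu-K$ implies $q(y_2)\le\mu$.*

*Proof.* We take $C_0\ge100$. The constants $C$ below do not depend on $C_0$. By (10), we have $Y\le1/(8\delta)$, $\theta Y\le2\epsilon\log w$, and
$$
\tfrac12\le\varphi(y+v)/\varphi(y)\le2\qquad\text{for }|y|\le Y,\ 0\le v\le\Delta. \tag{11}
$$
Suppose that $q(y_1)\le\mu-K$ and $q(y_2)>\mu$.

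*Step 1: a crossing interval.* Let $u(y)=\Phi^{-1}(F(y))-y$, with values in $[-\infty,\infty]$. The function $u(y)+y$ is non-decreasing and right-continuous. As $\xi'\le2\sqrt w$ on $[-Y,Y]$, we have $Q(y_1)\le\mu+\xi(y_1-\Delta)$, that is, $u(y_1-\Delta)\ge\Delta$. Also $u(y_2)<0$.

Fix $y_*\in[y_1,y_2]$ with $|y_*|\le y_0$. Let $a_0$ be the last point of $[y_1-\Delta,y_*]$ where $u\ge\Delta$, and let $b_0$ be the first point of $[y_*,y_2]$ where $u\le0$. Then
$$
u<\Delta\ \text{ on }(a_0,y_*],\qquad u>0\ \text{ on }[y_*,b_0). \tag{12}
$$
Let $b_1$ be the first point of $[a_0,b_0]$ where $u\le0$, and let $a_1$ be the last point of $[a_0,b_1]$ where $u\ge\Delta$. Since $u$ has no downward jumps,
$$
u(a_1)=\Delta,\qquad u(b_1)=0,\qquad0\le u\le\Delta\ \text{ on }[a_1,b_1],\qquad b_1-a_1\ge\Delta .
$$

Let $\mathfrak m$ be the measure $\mathrm dF/\varphi$ on $(a_1,b_1]$, with total mass $|\mathfrak m|$. Represent the law of $S$ by the quantile transform of $G$. Under this coupling, $y<S\le y'$ means $y+u(y)<G\le y'+u(y')$, and $a_1<S\le b_1$ implies $0\le G-S\le\Delta$. By (11), for $y\in[a_1,b_1]$,
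$$
\mathfrak m((a_1,y])\le2(y-a_1),\qquad\mathfrak m((y,b_1])\le2(b_1-y). \tag{13}
$$

*Step 2: a lower bound.* On $[a_1,b_1]$ put
$$
W=\frac{U(F)}\varphi=e^{-yu-u^2/2}\le2,\qquad\mathcal P=\frac{F-\Phi}\varphi=\int_0^ue^{-yv-v^2/2}\,\mathrm dv .
$$
Then $\mathrm d\mathcal P=\mathrm d\mathfrak m-(1-y\mathcal P)\,\mathrm dy$ and
$$
W-1+y\mathcal P=-\int_0^uv\,e^{-yv-v^2/2}\,\mathrm dv\ge-\Delta^2 .
$$
Since $\mathcal P(a_1)\ge\Delta/2$ and $\mathcal P(b_1)=0$, we obtain
$$
\int_{a_1}^{b_1}W\,\mathrm dy-|\mathfrak m|\ge\frac\Delta2-2Y\Delta^2\ge\frac\Delta4 . \tag{14}
$$

*Step 3: an upper bound.* Let $d_0=2\delta\log w$. Apply Lemma A.6 with $a=a_1+d_0$ and $b=b_1-d_0$, which is allowed because $C_0\ge100$. As $W\le2$, we get
$$
\int_{a_1}^{b_1}W\,\mathrm dy\le\mathbb E\big[\omega(S)(1+C\theta+C\chi(S))\big]+C\epsilon\log w . \tag{15}
$$

First consider $S\in(a_1,b_1]$, where we use $\omega\le1/\varphi$. We have
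$$
\chi(y)\le\frac\epsilon{\epsilon+(y-a)_+}+\frac\epsilon{\epsilon+(b-y)_+}.
$$
The first summand is non-increasing and the second is non-decreasing. Hence (13) gives
$$
\int\chi\,\mathrm d\mathfrak m\le4\big(d_0+\epsilon\log(1+2Y/\epsilon)\big)\le C\epsilon\log w .
$$
Also $\theta|\mathfrak m|\le4\theta Y\le8\epsilon\log w$. This part of the expectation in (15) is therefore at most $|\mathfrak m|+C\epsilon\log w$.

Outside $(a_1,b_1)$ we have $\omega\le w^{-4}/\varphi$. Moreover, $\omega$ is non-decreasing on $[-1/\delta,a]$ and non-increasing on $[b,1/\delta]$, and $1/\varphi(y_*)\le3w^2$. Recall that $\Phi/\varphi$ increases, $\bar\Phi/\varphi$ decreases, and $y\bar\Phi(y)\le\varphi(y)$. We distinguish the following cases.

- If $a_1\le y_*$, then $w^4\,\mathbb E[\omega(S);S\le a_1]\le F(a_1)/\varphi(a_1)\le3w^2+2\Delta$.
- If $a_1>y_*$, then $1-F\le\bar\Phi$ on $[y_*,a_1]$ by (12). Bounding $\omega(S)$ by $\omega(S\vee y_*)$ gives
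$$
w^4\,\mathbb E[\omega(S);S\le a_1]\le\frac1{\varphi(y_*)}+\int_{y_*}^{a_1}y_+\frac{1-F}\varphi\,\mathrm dy\le3w^2+Y .
$$
- If $b_1\ge y_*$, then $w^4\,\mathbb E[\omega(S);S>b_1]\le\bar\Phi(b_1)/\varphi(b_1)\le3w^2$.
- If $b_1<y_*$, then $F\le\Phi+2\Delta\varphi$ on $[b_1,y_*]$ by (11) and (12). Bounding $\omega(S)$ by $\omega(S\wedge y_*)$ gives
$$
w^4\,\mathbb E[\omega(S);S>b_1]\le\frac1{\varphi(y_*)}+\int_{b_1}^{y_*}(-y)_+\frac F\varphi\,\mathrm dy\le3w^2+2Y .
$$

Thus the event $S\notin(a_1,b_1]$ contributes at most $Cw^{-2}$ to (15). Comparing with (14), we arrive at $\Delta/4\le C\epsilon\log w$. This is false if $C_0>4C$. ∎

### A.4. Proof of Theorem 2.1

Put $c=1/(16C_0)$ and $x_*=cw/\ell$. We enlarge $w_0$ whenever necessary.

*The range $x\le x_*$.* If $w<w_0$, then $\Psi(x)\ge\bar\Phi(\sqrt{w_0})$, and statement c) follows from Lemma A.3 and Chebyshev's inequality.

Let $w\ge w_0$, and put $y=r(x)$, $\beta=\beta(x)$ and $Y=1+\max(y,y_0)$. Then $y\le1/(16\Delta)$ and $Y\le1/(8\Delta)$. Moreover,
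$$
(K+1)Y\le\sqrt w,\qquad\beta Y\le\sqrt w\,(1+y_0),\qquad2+y_0\le\log w. \tag{16}
$$
Hence $\mu=m+\beta+K+1$ satisfies (10).

Suppose that $q(y)>\mu$. For $|y'|\le y_0$, Proposition A.7 with $y_1=y'\wedge y$ and $y_2=y$ gives $q(y'\wedge y)>\mu-K$. Consequently,
$$
Q(y')-m\ge\beta+1+\xi(y'\wedge y)\qquad\text{for }|y'|\le y_0 . \tag{17}
$$
Consider the random variable
$$
T=\beta+1+\sqrt w\,(G\wedge y)-G^2/4-(Q(G)-m).
$$
By the definition of $\beta$, we have $\mathbb ET=3/4$. By (17) and Lemma A.1, $T\le0$ on $\{|G|\le y_0\}$. Since $\mathbb ET^2\le Cw$ and $\mathbb P(|G|>y_0)\le w^{-2}$, the Cauchy–Schwarz inequality gives $\mathbb ET\le C\epsilon$, a contradiction. Therefore
$$
Q(y)\le m+x+\beta+K+1. \tag{18}
$$
As $\mathbb P(Z>Q(y))\le\bar\Phi(y)=\Psi(x)$, this proves c) for the mean.

If $M\le m$ or $y\le y_0$, then $\mu=M+K$ satisfies (10), by (16) and $|M-m|\le\sqrt w$. Proposition A.7 with $y_1=0$ and $y_2=y$ gives $Q(y)\le M+x+K$. If instead $M>m$ and $y>y_0$, then $\beta\le1$, and (18) gives $Q(y)\le M+x+K+2$. This completes the proof of c).

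*The range $x>x_*$.* Let $t_0=H(x_*/2)/(2x_*)$ and $t=H'(x)$. Convexity and Lemma A.1 give $c/(32\ell)\le t_0\le\min(t,1)$. We claim that
$$
m+L(t_0)/t_0\le M+C\ell^2. \tag{19}
$$

For $w<w_0$ this follows from Lemma A.3. For $w\ge w_0$, let $Z'=Z-M-C\ell$, with $C$ as in c). Then $\mathbb P(Z'>v)\le e^{-H(v)}$ for $0\le v\le x_*$. For $v>x_*\ge2\sqrt w$, Lemma A.3 and convexity give $\mathbb P(Z'>v)\le e^{-H(v/2)}\le e^{-2t_0v}$. Since $t_0v-H(v)\le w(e^{t_0}-1-t_0)$, we get
$$
\mathbb Ee^{t_0Z'}\le1+\int_0^\infty t_0e^{t_0v}\,\mathbb P(Z'>v)\,\mathrm dv\le(2+w)\exp\big(w(e^{t_0}-1-t_0)\big),
$$
and (19) follows.

By Lemma A.3 and (19),
$$
m+L(t)/t\le\min\big(m,\;M+C\ell^2\big).
$$
Chernoff's bound at $t$ gives, for $v\ge0$,
$$
\mathbb P\big(Z\ge m+L(t)/t+x+v\big)\le e^{-H(x)-tv}.
$$
Finally, $r(x)\le x/\sqrt w\le\sqrt w\,e^t$, so
$$
\Psi(x)\ge\frac{\varphi(r(x))}{1+r(x)}\ge e^{-H(x)-t-2\ell}.
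$$
The choice $v=1+2\ell/t\le C\ell^2$ proves a) and b). ∎

## Appendix B. Proof of Theorem 2.7

For $w<w_0$, use Chebyshev's inequality as before. Otherwise keep $y$, $\beta$ and $Y$ from Subsection A.4, and take $\mu=m-\beta-1$, which satisfies (10).

Suppose that $q(-y)\le\mu-K$. For $|y'|\le y_0$, Proposition A.7 with $y_1=-y$ and $y_2=-(y'\wedge y)$ gives
$$
m-Q(-y')\ge\beta+1+\xi(y'\wedge y).
$$
This is (17) with $m-Q(-y')$ in place of $Q(y')-m$, and it leads to the same contradiction. Hence $Q(-y)>m-x-\beta-K-1$, which means that
$$
\mathbb P(Z\le m-x-\beta-K-1)<\Phi(-y)=\Psi(x).\qquad∎
$$

## Appendix C. Proof of Theorem 2.4

We first construct classes with the given $V$ and $m$ for which $Z-m$ has the law of $\Pi_{w'}-w'$, with $w'$ arbitrarily close to $w$. If $m=0$, take $\mathcal S=\{1\}$ and $\Lambda(\mathbb X)=V=w$.

If $m>0$, let $\Lambda$ be $w'$ times Lebesgue measure on $[0,1]$, and put
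$$
a=\frac{w'-V}m-1,\qquad\varepsilon=1-\frac m{w'(1-a)}=1-\frac{m^2}{w'(2m+V-w')} .
$$
At $w'=w$ these numbers equal $\sqrt{V/w}$ and $0$. Since $w>m+V/2$, both lie in $(0,1)$ when $w'$ is slightly smaller than $w$.

Enlarge each finite union of rational intervals of total length less than $\varepsilon$ to a Borel set $B$ of measure $\varepsilon$. Let $\mathcal S$ consist of the resulting functions $\mathbf 1_B+a\mathbf 1_{B^c}$. Each of them satisfies
$$
\int s\,\mathrm d\Lambda=w'-m,\qquad\int s^2\,\mathrm d\Lambda=w'-m(1+a)=V .
$$
Every finite set is covered by some $B$, so $Z=N([0,1])-w'+m$, as required.

a) The upper bound is Theorem 2.1 a). For the lower bound, let $0\le x<\xi(z_\alpha)-1$; if there is no such $x$, the bound is trivial. By (3), $\mathbb P(\Pi_{w'}-w'\ge x)>\alpha$ for $w'$ close to $w$, and the smallest median of $\Pi_{w'}$ is less than $w'+1$. The $(1-\alpha)$-quantile of $Z-M$ is thus at least $x-1$.

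b) We have $|(\log\Psi)'(x)|\le(1+r(x))\,r'(x)\le(\sqrt w+x)/w$. In the regime considered, a shift of $x$ by $o(w/x)$ therefore changes $\Psi(x)$ by a factor $1+o(1)$. By (3) and Mills' ratio,
$$
\mathbb P(\Pi_w\ge w+x)\sim\Psi(x)\sim\frac{\sqrt w}{x\sqrt{2\pi}}\,e^{-H(x)} .
$$
The classes constructed above show that the supremum is at least $\Psi(x+1)\sim\Psi(x)$.

For the converse, put $x'=x-\beta(x/2)-C\ell$. Both $\beta(x/2)$ and $\ell$ are $o(w/x)$, and $w/x=o(x)$. Eventually $x/2\le x'\le cw/\ell$ and $\beta(x')\le\beta(x/2)$. Theorem 2.1 c) then gives $\mathbb P(Z\ge m+x)\le\Psi(x')\sim\Psi(x)$ for every class. ∎
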